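# The Minimax Cost of Differential Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential distributional reinforcement learning seeks a good policy for an average-reward MDP, together with the long-run distribution of that policy's per-step reward. Existing guarantees for this problem are asymptotic. In this work, we determine its sample complexity. In communicating MDPs with $S$ states, $A$ actions and diameter $D$, learning an $\varepsilon$-optimal stationary policy and its reward distribution to accuracy $\eta$ takes $\tilde\Theta(SAD/\varepsilon^2+D/(\varepsilon\eta^2))$ samples from a generative model. A model-free quantile algorithm with $O(SA+m)$ memory, where $m$ is the number of quantiles, attains the leading term $D/(\varepsilon\eta^2)$ along a single trajectory. An anytime version needs no knowledge of $D$ and converges almost surely, in every communicating MDP, to one optimal policy, its average reward, and its reward quantiles. These results correct and strengthen the convergence theorem of Rojas and Lee.

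## 1 Introduction

Distributional reinforcement learning (RL) estimates the law of an outcome as well as its mean. Rojas and Lee (2025) brought this idea to the average-reward setting, taking the limiting per-step reward distribution as the target. Their main theorem asserts that their tabular *Differential Distributional* (D2) algorithms converge almost surely. It gives no rate. For control, it assumes that the Bellman equation has an essentially unique solution and that all state-action pairs are visited with balanced frequencies. It also needs a correction: with finitely many quantiles, the D2 value estimates can diverge (Proposition 3.1).

In this work, we keep the D2 quantile update and memory footprint, and change how the policy is learned. The resulting algorithm converges almost surely under the communicating assumption alone, and has finite-sample guarantees (Theorem 4.7). We prove that the leading term of its sample complexity, $D/(\varepsilon\eta^2)$, is optimal up to logarithmic factors (Theorem 5.1). With a generative model, we obtain the full minimax complexity (Theorem 5.2). For $\eta=\varepsilon$, the cost grows as $\varepsilon^{-3}$, whereas learning only a policy costs $\varepsilon^{-2}$.

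The difficulty is that an optimal policy can mix arbitrarily slowly, even in an MDP of small diameter. This raises two questions: *is there a near-optimal policy that mixes quickly?* and *can it be found cheaply?* We answer both positively. There is always a deterministic $\varepsilon$-optimal policy whose time averages settle in $\tilde O(D/\varepsilon)$ steps, and it can be found by solving $O(\log S)$ ordinary control problems.

## 2 Related Work

The closest work is Rojas and Lee (2025), which builds on the differential algorithms of Wan et al. (2021) and the quantile analysis of Rowland et al. (2024a). Kaya et al. (2026) prove convergence and residual bounds for a distributional analogue of the bias, under a fixed irreducible and aperiodic policy. In the discounted setting, evaluating a return distribution costs about as much as evaluating its mean (Rowland et al. 2024b), and quantile TD learning has finite-sample bounds (Cheng et al. 2026).

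For non-distributional average-reward control, the minimax rate is known (Wang et al. 2022; Zurek and Chen 2024). Later work treats model-free methods (Lee et al. 2025; Zurek and Chen 2026) and learning from a single trajectory (Wang 2026). These results do not estimate the reward distribution of the returned policy. To our knowledge, no minimax rate for that joint problem was known.

Several of our tools are borrowed. Our policy solver is the anchored iteration of Lee et al. (2025), with fixed batch sizes. Our exploration rule combines ideas from Tarbouriech et al. (2021) and Strehl et al. (2006). Geometric step decay is established in nonsmooth optimization (Davis et al. 2019). Tests for rapid mixing appear in Batu et al. (2010), and our halving argument resembles recursive graph partitioning (Kannan et al. 2004).

## 3 Preliminaries

### 3.1 Average-Reward Reinforcement Learning

The MDP has a set $\mathcal S$ of $S$ states and a set of $A$ actions. Given $(S_t,A_t)=(s,a)$, the pair $(R_{t+1},S_{t+1})$ has an arbitrary unknown law on $[0,1]\times\mathcal S$. We write $r(s,a)$ for the mean reward, $P$ for the transition kernel, and $\operatorname{sp}(f)=\max f-\min f$. The notation $\tilde O$ hides logarithmic factors.

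The MDP is *communicating with diameter at most* $D\ge1$ if every state can be reached from every other in expected time at most $D$. The operator $\mathcal TQ=r+P\max_aQ$ is nonexpansive in $\operatorname{sp}$. Let $\bar r^*$ be the optimal average reward. It is standard (Puterman 1994, Chapters 8–9; Bartlett and Tewari 2009) that there is a $q^*$ such that, with $h^*=\max_aq^*$,
$$\mathcal Tq^*=q^*+\bar r^*,\qquad \operatorname{sp}(h^*)\le D,\qquad \operatorname{sp}(q^*)\le2D, \tag{1}$$
and that every $Q$ satisfies
$$\min(\mathcal TQ-Q)\le\bar r^*\le\max(\mathcal TQ-Q). \tag{2}$$

A stationary policy $\pi$ is *unichain* if its transition matrix $P_\pi$ has one recurrent class. It then has a unique stationary distribution $\mu_\pi$. Its *limiting per-step reward distribution* $\phi_\pi$ is the law of $R_1$ when $S_0\sim\mu_\pi$, and $\bar r_\pi$ is the mean of $\phi_\pi$. The policy is *$\varepsilon$-optimal* if $\bar r_\pi\ge\bar r^*-\varepsilon$.

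For unichain $\pi$ and $f:\mathcal S\to[0,1]$, the Poisson equation
$$h-P_\pi h=f-\mu_\pi f \tag{3}$$
has a solution that is unique up to a constant. The *averaging time* $\kappa_\pi$ is the least positive integer that bounds $\operatorname{sp}(h)$ for all such $f$. It serves as a mixing time, and is finite even for periodic chains.

### 3.2 Quantile Regression

Let $F$ be the CDF of $\phi_\pi$. Set $F^{-1}(u)=\inf\{x\in[0,1]:F(x)\ge u\}$ for $u\le1$, and $F^{-1}(u)=1$ for $u>1$. Quantile regression estimates the quantiles at the levels $\tau_i=(2i-1)/(2m)$ through
$$\theta_i\leftarrow\theta_i+\alpha\big(\tau_i-\mathbf 1\{R<\theta_i\}\big),\qquad i=1,\dots,m. \tag{4}$$
The corresponding estimate of $\phi_\pi$ is $\hat\phi=\frac1m\sum_i\delta_{\theta_i}$.

### 3.3 Differential Distributional RL

D2 Q-learning runs (4), sets $\bar R=\frac1m\sum_i\theta_i$, and updates the visited entry of a table $Q$ with the TD error $R-\bar R+\max_aQ(S',a)-Q(S,A)$. Rojas and Lee (2025, Theorems 4.3 and 4.4, Appendix B) assert that $\theta$, $\bar R$ and $Q$ converge to their targets. Their argument identifies the mean of the quantiles with $\bar r_\pi$, which in general holds only as $m\to\infty$.

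**Proposition 3.1.** *For every $m$, there is an MDP with one state and one action on which the D2 value estimate tends to $+\infty$ almost surely, under the step-size conditions of Rojas and Lee.*

*Proof.* Let the rewards be i.i.d. Bernoulli with mean $p=1/(4m)$. Every $\tau_i$-quantile is $0$, so the convergence of (4) for i.i.d. data (Rojas and Lee 2025, Appendix B.1) gives $\bar R_t\to0$. The value increment is $\alpha_t(R_t-p)+\alpha_t(p-\bar R_t)$. The first terms have an almost surely convergent sum because $\sum\alpha_t^2<\infty$. The second terms sum to $+\infty$ because $\sum\alpha_t=\infty$. ∎

## 4 Minimax-Optimal Differential Distributional RL

In this section, we define the objective, treat prediction, and then reduce control to prediction.

### 4.1 The Learning Objective

The optimal reward distribution need not be unique: in a single state, one action may pay $1/2$ while another pays a fair coin. We therefore ask for a policy together with estimates that describe that same policy.

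**Definition 4.1.** The estimates $(\theta,\bar R)$ are *$\eta$-accurate for $\pi$* if $|\bar R-\bar r_\pi|\le\eta$ and, for every $i$,
$$F^{-1}(\tau_i-\eta)-\eta\le\theta_i\le F^{-1}(\tau_i+\eta)+\eta .$$

As $\eta\to0$, this forces $\theta_i$ to approach the set of $\tau_i$-quantiles. It also bounds the 1-Wasserstein error:
$$W_1(\hat\phi,\phi_\pi)\le3\eta+1/m. \tag{5}$$
Indeed, put $a=\eta+1/(2m)$. For $u\in((i-1)/m,i/m]$, we have $|\theta_i-F^{-1}(u)|\le F^{-1}(u+a)-F^{-1}(u-a)+\eta$. The right side integrates over $[0,1]$ to at most $2a+\eta$.

Our subroutines use a horizon $T$, a stage length $L$, and the integers
$$J=\lceil\log_2(4S)\rceil,\qquad \iota=\lceil c_0\log(2SATLm/\delta)\rceil .$$
*With high probability* (w.h.p.) means outside a union of events that each have probability at most $2e^{-\iota}$, given the history before the call. The number of these events is bounded by a fixed polynomial in $S,A,T,L,m,\iota$, and so is the number of calls. We fix the absolute constant $c_0$ so large that all such statements hold together with probability at least $1-\delta$, and that $\iota\ge1+\log T$.

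### 4.2 A Quantile-Based Approach to Prediction

> **Algorithm 1: EVAL($\pi$).** Start from $\theta=0$ and follow $\pi$. In stages $j=0,\dots,\lceil\log_2L\rceil$, apply (4) for $L$ steps with $\alpha=2^{-j}$, clipping each $\theta_i$ to $[0,1]$ after every step. Return $\theta$ and the mean reward $\bar R$ of the last stage.

**Theorem 4.2 (Prediction).** *For every unichain $\pi$ and every initial state, w.h.p. the output of EVAL is $\eta$-accurate for $\pi$, where $\eta=11\sqrt{\kappa_\pi\iota/L}$.*

*Proof.* Write $\kappa=\kappa_\pi$ and $E=5\sqrt{\kappa L\iota}$, so that $\eta L\ge2E+1$. Fix a measurable $\psi:[0,1]\to[0,1]$ and a window of $\ell\le L$ consecutive steps. We claim that, except with probability $2e^{-\iota}$,
$$\Big|\sum_{t\in\text{window}}\Big(\psi(R_t)-\int\psi\,d\phi_\pi\Big)\Big|\le E. \tag{6}$$
This is trivial if $\kappa>L$. Otherwise, let $h$ solve (3) for $f(s)=\mathbb E_s\psi(R_1)$, and count time from the start of the window. Adding $h(S_t)-h(S_0)$ to the partial sums gives a martingale. Group its increments into at most $2L/\kappa$ blocks of at most $\kappa$ steps. Each block has absolute value at most $2\kappa$, so Azuma's inequality bounds the martingale by $4\sqrt{\kappa L\iota}$. Since $\operatorname{sp}(h)\le\kappa\le\sqrt{\kappa L}$, the claim follows.

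Thus, w.h.p., (6) holds for all windows and all $2m+1$ functions used below. Taking $\psi(r)=r$ gives the bound on $\bar R$.

Fix $i$ and let $x=F^{-1}(\tau_i+\eta)$. If $x=1$, the upper bound on $\theta_i$ follows from clipping. Otherwise, $F(x)\ge\tau_i+\eta$. Consider $\ell$ steps of one stage throughout which $\theta_i>x$. There, $\mathbf 1\{R<\theta_i\}\ge\mathbf 1\{R\le x\}$, and clipping can only lower $\theta_i$. By (6), these steps raise $\theta_i$ by at most $\alpha(E-\eta\ell)$.

Suppose that a stage starts with $\theta_i\le x+2\alpha(E+1)$, as the first stage does. If $\theta_i>x$ throughout the stage, its final value is at most
$$x+2\alpha(E+1)+\alpha(E-\eta L)\le x+\alpha(E+1).$$
Otherwise, consider the last iterate that is at most $x$. The next step adds at most $\alpha$ and the remaining steps add at most $\alpha E$, so the same bound holds. Since $\alpha$ is then halved, the hypothesis holds for the next stage.

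After the last stage, $\theta_i\le x+(E+1)/L\le x+\eta$. The lower bound is symmetric, with $x=F^{-1}(\tau_i-\eta)$ and $\psi(r)=\mathbf 1\{r<x\}$, whose mean is at most $\tau_i-\eta$ when $x>0$. ∎

### 4.3 Learning a Policy That Mixes Quickly

Theorem 4.2 gives no uniform guarantee for control, because $\kappa_\pi$ is not bounded in terms of $D$. To find a policy with small $\kappa_\pi$, we pay reward only on a shrinking set of states. For $B\subseteq\mathcal S$, let
$$r_B(s,a)=\mathbf 1\{s\in B\}\,\frac{1+r(s,a)}2 .$$
Write $g(B)$ and $\mathcal T_B$ for the optimal average reward and the Bellman operator under $r_B$. Then $g(\mathcal S)=(1+\bar r^*)/2$ and $g(\emptyset)=0$. Facts (1) and (2) apply to every $r_B$.

We use two subroutines, each of which runs along the trajectory with $O(SA)$ memory. They are given in Appendix A and analyzed in Appendix B. In the next two lemmas, assume $T\ge D$.

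**Lemma 4.3.** *W.h.p., SOLVE($B$) takes $\tilde O(SADT^2+SAD^3T)$ steps and returns a table $Q$ with $\operatorname{sp}(Q)\le6D$ and $\operatorname{sp}(\mathcal T_BQ-Q)\le26D/T$.*

By (2), a deterministic greedy policy $\pi$ and the function $v=\max_aQ$ then satisfy
$$\operatorname{sp}(v)\le6D,\qquad r_B(s,\pi(s))+P_\pi v(s)-v(s)\ge g(B)-26D/T\quad\text{for all }s. \tag{7}$$

Call $C\subseteq\mathcal S$ *slow* for $\pi$ if, from some state of $C$, the expected time to leave $C$ under $\pi$ exceeds $T/8$. Let $K=\frac1T\sum_{t=0}^{T-1}P_\pi^t$. For a stochastic matrix $M$, let $\rho(M)$ be the largest total variation distance between two of its rows.

**Lemma 4.4.** *TEST($\pi$) either accepts $\pi$ or returns a set $C$. W.h.p., it takes $\tilde O(ST+SAD^3)$ steps and the following hold.*

1. *If it accepts, then $\pi$ is unichain and $\kappa_\pi\le JT$.*
2. *If it returns $C$, then both $C$ and $\mathcal S\setminus C$ are slow for $\pi$.*
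3. *If $\rho(K)\le3/8$, then it accepts.*

The key observation is that restricting the reward to a slow set costs little.

**Lemma 4.5.** *If $\pi$ satisfies (7) and $C$ is slow for $\pi$, then $g(B\cap C)\ge g(B)-82D/T$.*

*Proof.* Start from a state that witnesses slowness. Truncate the exit time from $C$ to obtain a bounded stopping time $\sigma$ with $\mathbb E\sigma\ge T/8$. Let $W=\mathbb E\sum_{t<\sigma}r_B(S_t,\pi(S_t))$. Optional stopping and (7) give
$$W\ge(g(B)-26D/T)\,\mathbb E\sigma-6D .$$
Before time $\sigma$, the rewards $r_B$ and $r_{B\cap C}$ agree. Optional stopping and (1), applied to $r_{B\cap C}$, therefore give
$$W\le g(B\cap C)\,\mathbb E\sigma+D .$$
Combine the two inequalities and use $7D/\mathbb E\sigma\le56D/T$. ∎

When TEST rejects a policy, Lemma 4.5 applies to both sides of the partition. We can therefore keep the smaller part of $B$.

> **Algorithm 2: SEARCH.** Set $B=\mathcal S$. While $B\ne\emptyset$:
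> 1. Run SOLVE($B$), and let $\pi$ be a deterministic greedy policy.
> 2. Run TEST($\pi$). If it accepts, return $\pi$.
> 3. Otherwise, replace $B$ by the smaller of $B\cap C$ and $B\setminus C$.

**Theorem 4.6.** *If $T\ge164DJ$, then w.h.p. SEARCH takes $\tilde O(SADT^2+SAD^3T)$ steps and returns a deterministic unichain policy $\pi$ with*
$$\bar r_\pi\ge\bar r^*-164DJ/T,\qquad\kappa_\pi\le JT .$$
*In particular, for every $\varepsilon\in(0,1)$, there is a deterministic unichain $\varepsilon$-optimal policy with $\kappa_\pi=O(D\log^2(2S)/\varepsilon)$.*

*Proof.* After $k$ rejections, $|B|\le2^{-k}S$, and Lemmas 4.3–4.5 give $g(B)\ge g(\mathcal S)-82kD/T$. For $k\le J-1$, this lower bound is positive, so $B\ne\emptyset$. But $k=J-1$ would force $|B|\le1/2$. Hence a policy is accepted after at most $J-2$ rejections.

Lemma 4.4 bounds its averaging time. Averaging (7) under $\mu_\pi$, and using $r_B\le(1+r)/2$, gives
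$$\frac{1+\bar r_\pi}2\ge g(B)-\frac{26D}T\ge\frac{1+\bar r^*}2-\frac{82DJ}T .$$
The step count is the sum over fewer than $J$ rounds. For the last claim, take $T=\lceil164DJ/\varepsilon\rceil$. ∎

### 4.4 Learning the Optimal Per-Step Reward Distribution

For a prescribed accuracy, it suffices to run SEARCH and then EVAL. For almost sure convergence, we must also stop the output from alternating between optimal policies with different distributions. Algorithm 3 does this by favouring its current policy.

> **Algorithm 3: Phased D2.** Initialize the outputs $(\pi,\theta,\bar R,Q)$ arbitrarily, with $\pi$ deterministic. Phase $k=1,2,\dots$ lasts $N=2^k$ steps and uses
> $$T=\lceil N^{1/3}\rceil,\qquad L=\lceil N/(8k)\rceil,\qquad\delta=N^{-2},\qquad\zeta=11\sqrt{JT\iota/L}.$$
> 1. Run SEARCH to obtain $\pi'$. Let $Q'$ be the table from its first call to SOLVE.
> 2. Run TEST($\pi$), EVAL($\pi$) and EVAL($\pi'$).
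> 3. Keep $\pi$ if it was accepted and its estimated average reward is at least that of $\pi'$ minus $2\zeta$. Otherwise, replace it by $\pi'$.
> 4. Output the chosen policy, its new estimates $(\theta,\bar R)$, and $Q=2(Q'-\min Q')$.
>
> If SEARCH returns nothing or the phase runs out of steps, leave the outputs unchanged. Follow $\pi$ during any unused steps.

We write $(\pi_t,\theta_t,\bar R_t,Q_t)$ for the outputs at time $t$.

**Theorem 4.7 (Control).** *Consider any communicating MDP of diameter at most $D$, and any $m\ge1$. The following algorithms use one trajectory and store $O(SA+m)$ numbers.*

*(a) Given $D$ and $\varepsilon,\eta,\delta\in(0,1)$, SEARCH followed by EVAL returns, with probability at least $1-\delta$, a deterministic unichain $\varepsilon$-optimal policy and $\eta$-accurate estimates for it, within*
$$\tilde O\Big(\frac D{\varepsilon\eta^2}+\frac{SAD^3}{\varepsilon^2}+\frac{SAD^4}{\varepsilon}\Big)\ \text{steps}.$$

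*(b) For Algorithm 3, there is a $t_0=\tilde O(S^3A^3D^{9/2})$ with the following property. For each $t\ge t_0$, with probability at least $1-16/t^2$, the policy $\pi_t$ is $\tilde O(Dt^{-1/3})$-optimal and $(\theta_t,\bar R_t)$ is $\tilde O(t^{-1/3})$-accurate for it.*

*(c) For Algorithm 3, almost surely:*

- *$\pi_t$ eventually equals a single deterministic, unichain, optimal policy $\pi_\infty$;*
- *$(\theta_t,\bar R_t)$ is $O(t^{-1/2}\log t)$-accurate for $\pi_\infty$, so $\bar R_t\to\bar r^*$ and each $\theta_{i,t}$ converges to the set of $\tau_i$-quantiles of $\phi_{\pi_\infty}$;*
- *$Q_t$ is bounded and all its limit points solve $\mathcal Tq=q+\bar r^*$. If the solution is unique up to a constant, then $Q_t$ converges.*

*Proof.* (a) Take $T=\lceil164DJ/\varepsilon\rceil$, and let $L$ be the least integer with $L\ge121JT\iota/\eta^2$. Since $\iota$ is logarithmic in $L$, we have $L=\tilde O(D/(\varepsilon\eta^2))$. Now apply Theorems 4.6 and 4.2.

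(b) The two calls to EVAL take at most $N/4+2k$ steps. W.h.p., the other calls take $\tilde O(SADN^{2/3}+SAD^3N^{1/3})$ steps, provided that $T\ge164DJ$. Once $N$ exceeds a threshold of order $\tilde O(S^3A^3D^{9/2})$, this proviso holds and the total is at most $N$. Call such a phase *good* if all its high-probability statements hold. Given the past, it is good with probability at least $1-N^{-2}$.

In a good phase, the chosen policy has been accepted by TEST, so it is unichain and its estimates are $\zeta$-accurate. If the old policy is kept, then $\bar r_\pi\ge\bar r_{\pi'}-4\zeta$. In either case, the chosen policy is $(164DJ/T+4\zeta)$-optimal. Finally, $\zeta=\tilde O(N^{-1/3})$, and the last phase completed by time $t$ has $N>t/4$. Taking outputs to be released at the end of each phase gives (b).

(c) By the Borel–Cantelli lemma, all but finitely many phases are good. There are finitely many deterministic policies, and the suboptimality bound above tends to zero. Hence the chosen policy is eventually always optimal and unichain.

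For a unichain policy, every row of $K$ tends to $\mu_\pi$ as $T\to\infty$. By finiteness, $\rho(K)\le3/8$ eventually holds for all deterministic unichain policies. From then on, the current policy is accepted. Its estimated average reward is at least $\bar r^*-\zeta$, while that of $\pi'$ is at most $\bar r^*+\zeta$. It is therefore kept forever.

Theorem 4.2 now applies with the constant $\kappa_{\pi_\infty}$. Since $\iota=O(\log t)$ and $L$ has order $t/\log t$, it gives the stated accuracy.

Lastly, $\mathcal T(2Q')=2\mathcal T_{\mathcal S}Q'-1$. By Lemma 4.3, in good phases $0\le Q\le12D$ and $\operatorname{sp}(\mathcal TQ-Q)\le52D/T$. By continuity and (2), every limit point solves the optimality equation. Every limit point also has minimum zero, so uniqueness up to a constant implies convergence. ∎

Part (c) supplies the conclusions sought by Rojas and Lee for every fixed $m$, without assuming balanced visits, aperiodicity, or a finite reward set. Uniqueness of $q^*$ is used only for convergence of $Q_t$ to a single point. Value prediction for a fixed irreducible policy is the case $A=1$.

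## 5 Minimax Results

We now show that the term $D/(\varepsilon\eta^2)$ is necessary. The learner may follow a trajectory, or adaptively query any state-action pair through a generative model. Call its output $(\pi,\hat\phi)$ *correct* if $\pi$ is a stationary, possibly randomized, $\varepsilon$-optimal policy and $W_1(\hat\phi,\phi_\pi)\le\eta$.

**Theorem 5.1.** *Let $D\ge1$, $0<\varepsilon\le1/16$ and $0<\eta\le1/128$. There are two MDPs, each with two states, two actions and diameter at most $D$, with the following property. Any learner that, on each of them, returns a correct output within $n$ samples with probability at least $3/4$ must have*
$$n\ge2^{-19}\frac D{\varepsilon\eta^2}.$$

*Proof.* Put $p=8\varepsilon/D$ and $\lambda=128\eta$. The states are $x$ and $y$, and rewards are independent of transitions. There are two actions.

- *Move* pays $0$ and changes the state with probability $1/D$.
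- *Wait* pays $1/2$ at $x$ and a fair $\{0,1\}$ coin at $y$. In MDP 0, it changes the state with probability $p$. MDP 1 differs only in that this probability is $(1+\lambda)p$ at $x$.

Both MDPs have $\bar r^*=1/2$, and every stationary policy is irreducible. We show that no output is correct for both.

Let $\pi$ be $\varepsilon$-optimal in MDP 0, and let it move with probability $a$ at $x$ and $b$ at $y$. Write $\mu_0,\mu_1$ for its stationary distributions in the two MDPs. Near-optimality gives $\mu_0(x)a+\mu_0(y)b\le2\varepsilon$. The switching probabilities in MDP 0 are
$$u=(1-a)p+a/D,\qquad w=(1-b)p+b/D .$$
Since $p\le1/D$, the stationary flow $\Phi=\mu_0(x)u=\mu_0(y)w$ satisfies
$$p\,\mu_0(s)\le\Phi\le p\,(\mu_0(s)+1/4),\qquad s\in\{x,y\}.$$
It follows that $\mu_0(x),\mu_0(y)\ge3/8$ and $\Phi\le3p/4$. Hence $u,w\le2p$ and $a\le16\varepsilon/3\le1/3$.

In MDP 1, $u$ becomes $u'=u+(1-a)\lambda p\le3p$. The 1-Lipschitz function $\min(r,1-r)$ has mean $(1-a)\mu_j(x)/2$ under the reward distribution of $\pi$ in MDP $j$. The $W_1$ distance between the two reward distributions is therefore at least
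$$\frac{1-a}2\,\mu_0(x)\,\frac{u'-u}{u'+w}\ \ge\ \frac12\cdot\frac49\cdot\frac38\cdot\frac\lambda5=\frac\lambda{60}>2\eta .$$

Thus the sets of correct outputs are disjoint. The two laws of the learner's history, truncated at $n$ samples, must then differ by at least $1/2$ in total variation. By Pinsker's inequality, their KL divergence is at least $1/2$. By the chain rule, it is at most
$$n\,\mathrm{kl}\big((1+\lambda)p,\,p\big)\le\frac{np\lambda^2}{1-p}\le2np\lambda^2 .$$
Hence $n\ge1/(4p\lambda^2)$, which is the claimed bound. ∎

By (5), Theorem 4.7(a) with accuracy $\eta/4$ and $m=\lceil4/\eta\rceil$ produces a correct output. When $\eta=\varepsilon\le\min\{1/128,\,1/(SAD^2)\}$ and $S,A\ge2$, the single-trajectory complexity is therefore $\tilde\Theta(D/\varepsilon^3)$.

The same example shows that Theorem 4.6 is tight up to logarithmic factors. Every $\varepsilon$-optimal policy of MDP 0 has $\kappa_\pi\ge1/(u+w)\ge D/(32\varepsilon)$.

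With a generative model, the remaining terms can be made optimal too.

**Theorem 5.2.** *Consider MDPs with at most $S$ states, at most $A$ actions, and diameter at most $D$. With a generative model, a correct output can be obtained with probability at least $1-\delta$ from*
$$\tilde O\Big(\frac{SAD}{\varepsilon^2}+\frac D{\varepsilon\eta^2}\Big)$$
*samples. This is optimal up to logarithmic factors when $\varepsilon,\eta,\delta$ are below absolute constants, $S,A$ are above absolute constants, and $D\ge\max\{c_1\log_AS,c_2\}$ for absolute constants $c_1,c_2$.*

*Proof.* In the stated range, finding an $\varepsilon$-optimal policy alone requires $\Omega(SAD/\varepsilon^2)$ samples (Wang et al. 2022). Together with Theorem 5.1, this gives the lower bound.

For the upper bound, we use Theorem 1 of Zurek and Chen (2024), with their remark that any upper bound on the bias span may be used. Consider a weakly communicating MDP with known rewards in $[0,1]$ and optimal bias span at most $H$, where $1\le H\le1/(1-\gamma)$. For $\xi\le H$, their algorithm finds a deterministic policy with discounted value $V_\gamma^\pi\ge V_\gamma^*-\xi$ at all states, with probability at least $1-\delta'$, from
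$$O\Big(\frac H{(1-\gamma)^2\xi^2}\log\frac{SA}{(1-\gamma)\delta'\xi}\Big)$$
samples per state-action pair.

Replace SOLVE($B$) as follows. Estimate $r_B$ to accuracy $D/T$, using $O(T^2\iota/D^2)$ samples per pair. Apply the cited result to the estimated rewards, with $\gamma=1-1/T$, $H=\xi=D$ and $\delta'=e^{-\iota}$. This costs $\tilde O(SAT^2/D)$ samples in total. The reward error changes each value by at most $D$, so $V_\gamma^\pi\ge V^*_\gamma-3D$ under the true $r_B$.

Summing (1) with discount weights gives $|V^*_\gamma-Tg(B)|\le D$. Hence $v=V^\pi_\gamma$ takes values in $[Tg(B)-4D,\,Tg(B)+D]$, and
$$r_B(s,\pi(s))+P_\pi v(s)-v(s)=P_\pi v(s)/T\ge g(B)-4D/T .$$
So (7) holds, and this is the only property of the output of SOLVE used in Theorem 4.6. With a generative model, TEST costs $\tilde O(ST)$ samples. Choosing $T$ and $L$ as in Theorem 4.7(a) completes the proof. ∎

## 6 Discussion, Limitations, and Future Work

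We have replaced the asymptotic guarantee for differential distributional RL by a convergence theorem for all communicating MDPs, with an optimal leading term in its sample complexity. The cost of learning the distribution, $D/(\varepsilon\eta^2)$, depends only logarithmically on $S$, $A$ and $m$. It diverges as $\varepsilon\to0$. Thus no sample size depending only on $S,A,D,\eta$ suffices to return an exactly optimal policy with its distribution, even though the almost sure rate on each fixed MDP is nearly $t^{-1/2}$.

Our guarantees concern a modified algorithm, which works in phases and chooses its own exploration. Proposition 3.1 shows that some modification of D2 is needed, but a simpler one may suffice for convergence alone. We have not optimized the lower-order terms along a single trajectory, and the solver used in Theorem 5.2 is model-based. The lower bound concerns stationary policies, the class studied by Rojas and Lee. History-dependent policies, the differential return distribution, and function approximation are not treated here.

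# Technical Appendix

## A Subroutines

A *job* at state $s$ is either one transition from $s$ under a prescribed action, or a run of a prescribed policy from $s$ for fewer than $T$ steps. A *sweep* executes a list of jobs fixed at its start. A state is *open* while it has unexecuted jobs, and *closed* otherwise. All averages below are stored as running sums.

> **Algorithm 4: SWEEP.** Set $d=1$ and $U(s,a)=0$ for all pairs, and write $u(s)=\min_aU(s,a)$. Until all jobs are done:
> - At an open state, execute its next job.
> - At a closed state $s$, take a *travel step*: play an action $a$ minimizing $U(s,a)$, and record the value of $u$ at the next state.
> - When $(s,a)$ has $b=2d^2\iota$ records, replace $U(s,a)$ by the maximum of itself and $\frac12$ plus their average. Then discard these records.
> - If this update would make $U(s,a)>d$, instead double $d$, reset $U$ to zero, and discard all records.

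> **Algorithm 5: SOLVE($B$).** Let $\beta_j=j/(j+2)$ and $n_j=\lceil72T^2\iota^2/(j+1)\rceil$. Sweep $j=0,\dots,T-1$ collects $n_j$ transitions from each state-action pair. Write $\hat P_j$ for averaging over their next states.
>
> Set $Q_0=0$ and $v_0=0$. Let $Y_0$ be the empirical estimate of $r_B$ from sweep $0$. For $j\ge1$, set
> $$Q_j=\beta_jY_{j-1},\qquad v_j=\max_aQ_j,\qquad Y_j=Y_{j-1}+\hat P_j(v_j-v_{j-1}).$$
> Return $Q_T$ as soon as it is formed.

> **Algorithm 6: TEST($\pi$).** Perform $6\iota$ trials. In each trial, draw $f_0$ uniformly from $\{0,1\}^{\mathcal S}$, and for $j=1,\dots,J$:
> 1. In one sweep, run $\pi$ from each state $128\iota$ times, for independent numbers of steps uniform on $\{0,\dots,T-1\}$.
> 2. Let $f_j(s)$ be the average of $f_{j-1}$ over the endpoints of the runs from $s$.
> 3. If $\operatorname{sp}(f_j)>\frac12\operatorname{sp}(f_{j-1})$, return $C=\{s:f_j(s)>\frac12(\max f_j+\min f_j)\}$.
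>
> If no trial returns a set, accept.

## B Convergence Proofs

### B.1 Sampling Along One Trajectory

We may draw the outcomes of all jobs independently at the start of a sweep, and reveal each one when it is executed. By the Markov property, this leaves the law of the trajectory unchanged. We can therefore analyze the outputs of SOLVE and TEST as if they used a generative model, and bound the travel time separately.

**Lemma B.1.** *W.h.p., a sweep of $q$ jobs uses $O(Dq+SAD^3\iota)$ travel steps.*

*Proof.* Fix one value of $d$, and consider the first $n$ travel steps taken with that value. Let $u_t$ and $U_t$ denote the tables before step $t$, and put
$$y_t=\tfrac12+u_t(S_{t+1})-u_t(S_t),\qquad\text{where }u_t(S_t)=U_t(S_t,A_t).$$
Over a batch of records that ends in an update, the sum of the $y_t$ is at most $b$ times the increase in $U(s,a)$. Such batches contribute at most $bd$ per pair. Each pair has at most $b$ other records, and each of these contributes at most $2d$. Hence $\sum y_t\le3SAbd$.

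The travel steps form at most $q+1$ runs of consecutive steps. Within a run, the terms $u_t(S_t)-u_t(S_{t+1})$ telescope, apart from increases in $u$. Those increases total at most $Sd$ over all runs. Therefore
$$n/2\le3SAbd+d(q+1+S). \tag{8}$$

Now consider the first value of $d$ with $d\ge D+1$, if it is reached. Then $d\le4D$. By the Azuma–Hoeffding inequality, the average of a batch exceeds the average of its conditional means by more than $1/2$ with probability at most $\exp(-b/(2d^2))=e^{-\iota}$. The number of batches is polynomially bounded by (8), since $D\le T$ and $q$ is polynomially bounded in all our calls. So w.h.p. no batch has such an error.

Let $w_t(s)\le D$ be the least expected time to reach the currently open set from $s$. It is nondecreasing in $t$, vanishes at open states, and equals $1+\min_aPw_t(s,a)$ at closed states. We claim that $U_t\le1+Pw_t$ throughout. Since $U_t$ vanishes at open states, the claim implies $u_t\le w_t$.

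The claim holds initially. At an update, the proposed value is at most $1$ plus an average of earlier values $Pu_{t'}(s,a)$. By induction, it is at most $1+Pw_t(s,a)$, which proves the claim. Thus no proposed value exceeds $D+1$, and $d$ is not doubled again. Summing (8) over the powers of two up to $4D$ proves the lemma. ∎

### B.2 Proof of Lemma 4.3

Let $q^*$ satisfy (1) for $r_B$. Put $e_j=Y_j-\mathcal T_BQ_j$ and $\Delta_j=\operatorname{sp}(Q_j-Q_{j-1})$.

**Deterministic bounds.** Suppose that $\|e_j\|_\infty\le D/T$ for all $j<k$, where $k\le T$. For $1\le j\le k$,
$$\operatorname{sp}(Y_{j-1}-q^*)\le\operatorname{sp}(Q_{j-1}-q^*)+2D/T,$$
$$\operatorname{sp}(Q_j-q^*)\le\beta_j\operatorname{sp}(Y_{j-1}-q^*)+2D(1-\beta_j).$$
By induction, both left sides are at most $2D+2Dj/T\le4D$. Hence $\operatorname{sp}(Q_j)\le\operatorname{sp}(Y_{j-1})\le6D$.

Averaging does not increase span, so $\operatorname{sp}(Y_j-Y_{j-1})\le\operatorname{sp}(v_j-v_{j-1})\le\Delta_j$. Moreover,
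$$Q_j-Q_{j-1}=(\beta_j-\beta_{j-1})Y_{j-1}+\beta_{j-1}(Y_{j-1}-Y_{j-2}),$$
where the last term is absent for $j=1$. It follows that
$$\Delta_j\le\frac{12D}{(j+1)(j+2)}+\frac{j-1}{j+1}\Delta_{j-1}.$$
Multiplying by $j(j+1)$ and summing gives $\Delta_j\le12D/(j+1)$ for $j\le k$.

**Sampling error.** We have
$$e_k=(Y_0-r_B)+\sum_{j=1}^k(\hat P_j-P)(v_j-v_{j-1}).$$
Stop this process at the first $k$ with $\|e_k\|_\infty>D/T$, or at $T-1$. Each coordinate of the stopped process is a martingale in the individual samples. By the deterministic bounds, a sample in sweep $j$ contributes an increment of conditional range at most $12D/((j+1)n_j)$. The squared ranges sum to at most
$$\sum_{j<T}\frac{144D^2}{(j+1)^2n_j}\le\frac{2D^2}{T^2\iota^2}\sum_{j<T}\frac1{j+1}\le\frac{2D^2}{T^2\iota}.$$
By the Azuma–Hoeffding inequality, each coordinate ends outside $[-D/T,D/T]$ with probability at most $2e^{-\iota}$. Thus, w.h.p., the deterministic bounds hold with $k=T$.

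**Conclusion.** The identity
$$\mathcal T_BQ_T-Q_T=(\mathcal T_BQ_T-\mathcal T_BQ_{T-1})-e_{T-1}+(1-\beta_T)Y_{T-1}$$
bounds the span of the left side by $(12+2+12)D/T$. There are $T$ sweeps with $O(SAT^2\iota^3)$ jobs in total, so Lemma B.1 gives the step count. ∎

### B.3 Proof of Lemma 4.4

There are at most $6\iota J$ sweeps, each with $128S\iota$ jobs of length less than $T$. Lemma B.1 gives the step count.

The endpoints of runs from $s$ have law $K(s,\cdot)$. By Hoeffding's inequality, w.h.p. every iteration satisfies
$$\|f_j-Kf_{j-1}\|_\infty\le\operatorname{sp}(f_{j-1})/16. \tag{9}$$
We also use the standard inequality $\operatorname{sp}(Mf)\le\rho(M)\operatorname{sp}(f)$.

**Claim 1.** Suppose that rows $x$ and $y$ of $K^J$ are at total variation distance greater than $1/2$. Extend a trial, for the analysis, to all $J$ iterations. Then $f_J=Mf_0$, where $M$ is a product of $J$ independent empirical versions of $K$. In particular, $M$ is independent of $f_0$ and $\mathbb EM=K^J$.

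Let $Z\in[0,1]$ be the total variation distance between rows $x$ and $y$ of $M$. Convexity gives $\mathbb EZ>1/2$, so $\mathbb P(Z>1/4)\ge1/3$. When $Z>1/4$, some state $z$ has $|M(x,z)-M(y,z)|>1/(2S)$. Flipping $f_0(z)$ changes $f_J(x)-f_J(y)$ by that amount. Hence, with conditional probability at least $1/2$,
$$\operatorname{sp}(f_J)>1/(4S)\ge2^{-J}.$$
In that case, some iteration failed to halve the span. Each trial therefore returns a set with probability at least $1/6$, and TEST accepts with probability at most $(5/6)^{6\iota}\le e^{-\iota}$.

Thus, w.h.p., acceptance implies $\rho(K^J)\le1/2$. Two recurrent classes would give $\rho(K^J)=1$, so $\pi$ is unichain. Write $K^J=\mathbb EP_\pi^\nu$, where $\nu$ is a sum of $J$ independent uniform variables on $\{0,\dots,T-1\}$. A solution of (3) satisfies
$$h=K^Jh+\mathbb E\sum_{t<\nu}P_\pi^t(f-\mu_\pi f).$$
Hence $\operatorname{sp}(h)\le\operatorname{sp}(h)/2+JT/2$, and $\kappa_\pi\le JT$.

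**Claim 2.** Suppose that $C$ is returned at iteration $j$. Put $w=\operatorname{sp}(f_{j-1})>0$ and $u=Kf_{j-1}$. Since $P_\pi K-K=(P_\pi^T-I)/T$, we have $\|P_\pi u-u\|_\infty\le w/T$.

Let $x\in C$ maximize $f_j$. For every $z\notin C$, (9) gives
$$u(x)-u(z)\ge\operatorname{sp}(f_j)/2-w/8>w/8 .$$
Let $\sigma$ be the exit time from $C$. If $\mathbb E_x\sigma=\infty$, then $C$ is slow. Otherwise, optional stopping gives
$$w/8<u(x)-\mathbb E_xu(S_\sigma)\le(w/T)\,\mathbb E_x\sigma ,$$
so $C$ is again slow. Starting from a minimizer of $f_j$ proves the same for $\mathcal S\setminus C$.

**Claim 3.** If $\rho(K)\le3/8$, then (9) gives $\operatorname{sp}(f_j)\le(3/8+1/8)\operatorname{sp}(f_{j-1})$ in every iteration. Hence TEST accepts. ∎
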